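# Limits of Approximate Representation Invariance in Causal Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling classes of split-equivalent columns protects a causal forest against exact redundancy. I determine how far the invariance of candidate draws extends to approximate redundancy. Suppose two representations have at most $M$ columns, enough rows, and a small Spearman distance $\varepsilon$. The best probability of drawing correlated candidates that an outcome-blind rule can guarantee is $M^{-\Theta(\varepsilon)}$. Selecting the column most correlated with a placebo outcome attains this order. The limit also affects policy. Take any rule that ignores outcomes, row order, the node, and tree depth, and that samples at most $M^\gamma$ columns for some $\gamma<1$. If $\varepsilon\to0$ and $\varepsilon\log M\to\infty$, there are finite populations and tree depths at which this rule leads honest forests on two $\varepsilon$-close representations to opposite treatment decisions for half the population in the limit.

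## 1 Introduction

Two analysts fit causal forests to the same job-training experiment. Each enters earnings several times, under different transformations, and each rounds the results differently. Every column in either file has an almost perfect rank correlation with some column in the other. The analysts would like a way of sampling split candidates that treats their files alike.

Niu (2026) solves this problem when the rank correlations are perfect. That paper shows that redundant columns can crowd a covariate out of the split search and reverse treatment decisions. It restores invariance by sampling classes of columns with identical threshold partitions. This guarantee has no margin, since exchanging two adjacent ranks creates a new class. In Niu's application, floating-point error separates columns that must then be matched using knowledge of their construction. One might expect a tolerance, a clustering step, or smooth weights to supply the margin.

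Theorem 1 finds the largest margin that any such device can supply. Let two representations have at most $M$ columns, each with absolute Spearman correlation at least $1-\varepsilon^2/2$ with a column of the other. Say that two sampled candidates agree if their absolute Spearman correlation exceeds one half. For small $\varepsilon$ and arrays with at least a constant times $\varepsilon^{-2}\log(M/\varepsilon)$ rows, the best agreement probability that an outcome-blind rule can guarantee is $M^{-\Theta(\varepsilon)}$. It tends to one if $\varepsilon\log M\to0$ and to zero if $\varepsilon\log M\to\infty$.

The obstruction is an equicorrelated block of $b$ columns. At correlation one, invariance makes the block count as one covariate. At correlation zero, symmetry makes it count as $b$ covariates. A rule must accumulate this factor as the correlation falls, and a representation containing blocks at many correlations exposes the place where it does so.

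Theorem 2 carries the obstruction to sample-grown honest forests. It covers rules that depend only on the covariate array, ignore row order, and sample at most $M^\gamma$ columns for some $\gamma<1$. When $\varepsilon\to0$ and $\varepsilon\log M\to\infty$, each such rule exhibits Niu's sign reversal on some finite population and at some depth. The two limits follow the candidate distributions, whichever set of column values is used for fitting. The sampling rule is therefore the cause of the reversal.

A simple rule reaches the boundary. It draws an outcome of pure noise and offers the column most correlated with it. When $\varepsilon\log M$ is bounded, this rule changes the access of every separated group of columns by at most a constant factor. The positive results concern candidate draws and access, not fitted predictions.

Louppe (2014) discusses how redundant predictors alter the split search. Chen and Zhang (2013) and Colot et al. (2021) sample features through modules or clusters. The lower bounds here apply to outcome-blind schemes of this kind however the clusters are formed.

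The closest work outside forests concerns weights that resist near copies. Sibbald and Argos (1990) and Procaccia et al. (2025) use Voronoi volumes, and the placebo rule is their weighting on a sphere. Berriaud and Wattenhofer (2025) construct clone-robust weights in Euclidean space. They also show that symmetry and continuity of cluster weights conflict with equal treatment inside a tight cluster. My examples use symmetry to move nearly all weight between unrelated columns. Berriaud et al. (2026) treat arbitrary metrics and control individual weights, with constants polynomial in the number of points.

Section 2 defines sampling rules and the forest. Section 3 states the two theorems, Section 4 gives rules that reach the boundary, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model Setup

A representation $R$ is a matrix of nonconstant columns on an array of $N$ rows. Replace each column by its vector $z$ of midranks, centered and scaled to unit length. Two columns belong to the same class in Niu (2026) exactly when these vectors agree up to sign. Identify a class with $\pm z$, and write $\mathcal C(R)$ for the set of classes. Define
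$$
\varrho(z,z')=|\langle z,z'\rangle|,\qquad
d(z,z')=\min\{\|z-z'\|,\|z+z'\|\}=\sqrt{2-2\varrho(z,z')}.
$$
Thus $\varrho$ is absolute Spearman correlation. Two representations are *$\varepsilon$-close* if every class of each is within distance $\varepsilon$ of a class of the other. The case $\varepsilon=0$ is the hypothesis of Niu's Proposition 1.

A *sampling rule* assigns to $\mathcal C(R)$ the law of a nonempty candidate set $S_R\subseteq\mathcal C(R)$. Any outcome-blind procedure becomes such a rule when it is run on a canonical list of the classes. Building exact invariance into the definition therefore loses nothing in the worst case. A *single-draw rule* has $S_R=\{J_R\}$. Its best attainable agreement is
$$
\operatorname{Agr}_N(M,\varepsilon)
=\sup_{\text{rules}}\ \inf_{R,R'}\ \sup_{\text{couplings}}
\mathbb P\{\varrho(J_R,J_{R'})>1/2\}.
$$
The infimum is over $\varepsilon$-close representations with $N$ rows and at most $M$ columns. The rule may depend on $M$ and $\varepsilon$, and the coupling may depend on both representations.

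The *access* of a group $G\subseteq\mathcal C(R)$ is $\omega_R(G)=\mathbb P(S_R\cap G\ne\emptyset)$. A nonempty group is *separated* if $\varrho\le1/2$ between each of its classes and each class outside it.

For the forest results, the array is the whole population and $P_X$ is uniform on its rows. Let $\psi_1,\psi_2$ be independent fair signs on this population, fix $0<a_1<a_2$, and set
$$
\tau=a_1\psi_1+a_2\psi_2,\qquad Y=W\tau(X)+U.
$$
Here $X\sim P_X$, $W\sim\operatorname{Bernoulli}(1/2)$, and $U\sim\operatorname{Unif}[-1,1]$ are independent. The forest receives $n$ i.i.d. observations with oracle scores
$$
\Gamma=4(W-\tfrac12)\{Y-\tau(X)/2\}=\tau(X)+4(W-\tfrac12)U.
$$

Trees follow the construction in Niu (2026). Each takes a random subsample of size $s$ and divides it at random into splitting and estimation parts, both holding at least a fixed fraction. Every node draws an independent candidate set. A threshold split of a candidate is admissible if both children receive at least $k$ splitting observations and at least a fixed share $\beta\in(0,1/2)$ of those in the node. The tree selects the admissible split with the largest gain $\widehat p_L\widehat p_R(\overline\Gamma_L-\overline\Gamma_R)^2$, computed from child shares and score means in the splitting part. It stops if no such gain is positive.

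A leaf reports the mean score in its estimation part, or zero if that part is empty. The forest averages its trees. With effective depth $H=\log(s/k)$, Niu's access-depth index for a group is $H\omega_R(G)$.

**Assumption 1.**

(i) *Anonymity.* Permuting the rows of $R$ permutes the entries of the sampled classes in the same way, in distribution.

(ii) *Subsampling.* For some $\gamma\in(0,1)$ and all large $M$, every representation with at most $M$ columns satisfies $\mathbb P(|S_R|>M^\gamma)\le M^{-3}$.

Class sampling satisfies both conditions under the capped Poisson candidate count of `grf`, with fixed or default `mtry`. Only the forest results use this assumption.

The examples are built from *blocks*. A block at angle $\theta\in[0,\pi/2]$ has columns
$$
Z_j(\theta)=F\cos\theta+\xi_j\sin\theta,\qquad j=1,\ldots,b, \tag{1}
$$
where $F,\xi_1,\ldots,\xi_b$ are i.i.d. Different blocks use independent variables. The symbols $c$ and $C$ denote positive absolute constants that may change between uses.

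## 3 Agreement Limits and Treatment-Rule Reversal

The number of columns determines how much perturbation a sampling rule can absorb.

**Theorem 1 (Optimal agreement).** *If $M\ge256$, $0<\varepsilon\le1/12$, and $N\ge C\varepsilon^{-2}\log(M/\varepsilon)$, then*
$$
M^{-C\varepsilon}\le\operatorname{Agr}_N(M,\varepsilon)\le M^{-c\varepsilon}. \tag{2}
$$

Below the boundary $\varepsilon\asymp1/\log M$, the smallest attainable disagreement has order $\varepsilon\log M$. Far above it, every rule has two close representations on which its draws almost never agree. At the boundary, order $\log^3M$ rows suffice.

To separate the effect of a recoding from the rule's response to it, consider representations $R_1,R_2$ with common column labels. Represent each sampled class by a uniformly chosen label in that class. Let $\widehat T_{h,l}$ be the forest that draws labels by applying the rule to $R_h$ and then splits on the corresponding columns of $R_l$. The ordinary fits are $\widehat T_{1,1}$ and $\widehat T_{2,2}$.

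**Theorem 2 (Reversal under every rule).** *Let a rule satisfy Assumption 1, and let $\varepsilon_M\to0$ with $\varepsilon_M\log M\to\infty$. For all large $M$, there are a finite population, signs $\psi_1,\psi_2$, representations $R_1,R_2$ with at most $M$ columns, and a depth*
$$
M^{(1-\gamma)\varepsilon_M/16}\le H_M^*\le M^3
$$
*with the following properties as $M\to\infty$.*

*(i) Corresponding columns of $R_1$ and $R_2$ are within distance $\varepsilon_M$.*

*(ii) Two groups of columns $G_1,G_2$ are separated in both representations, and for $h=1,2$,*
$$
H_M^*\,\omega_{R_h}(G_h)\to\infty,\qquad H_M^*\,\omega_{R_h}(G_{3-h})\to0.
$$

*(iii) For any tuning with $H\asymp H_M^*$ and $k\ge H^2\log(Ms)$, and any number of trees,*
$$
\mathbb E\|\widehat T_{h,l}-a_h\psi_h\|_{L^1(P_X)}\to0,\qquad h,l\in\{1,2\}. \tag{3}
$$

The limit in (3) does not depend on $l$. Either component can be learned from either set of columns, and the candidate distribution decides which one is.

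The tuning conditions can always be met by taking $s$ large and $k=\lceil se^{-H_M^*}\rceil$. If $\varepsilon_M\ge(\log M)^{-1/2}$, the tuning can also be fixed in advance. The choices $s=\lfloor n/2\rfloor$ and $k=\lceil\sqrt n\rceil$ meet the conditions at $n=\lceil e^{H_M^*}\rceil$.

Let $\widehat\pi_h=\mathbf 1\{\widehat T_{h,h}>0\}$, and define regret by $\operatorname{Reg}(\pi)=\int\tau\,(\mathbf 1\{\tau>0\}-\pi)\,dP_X$.

**Corollary 1 (Opposite treatment decisions).** *In the setting of Theorem 2(iii),*
$$
P_X(\widehat\pi_1\ne\widehat\pi_2)\to_p\frac12,\qquad
\operatorname{Reg}(\widehat\pi_1)\to_p\frac{a_2-a_1}{2},\qquad
\operatorname{Reg}(\widehat\pi_2)\to_p0.
$$

Niu obtains these limits for uniform sampling of raw columns. Here they arise for rules that are already exactly invariant to redundant columns.

## 4 Placebo Sampling

Draw $g\sim N(0,I_N)$, and let $J_R$ be the class that maximizes $|\langle g,z\rangle|$. This *placebo rule* is anonymous and exactly invariant, and it has no tuning parameter. Couple two representations by using the same $g$.

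**Proposition 1 (Placebo agreement).** *Let $0<r\le1$ and $0<\varepsilon\le r/6$. Let $R,R'$ be $\varepsilon$-close with at most $M\ge2$ columns. For every nonempty $G\subseteq\mathcal C(R)$,*
$$
\mathbb P\{\varrho(J_R,J_{R'})>1-r\mid J_R\in G\}
\ge\left(\frac{\omega_R(G)}{M}\right)^{C\varepsilon/r}. \tag{4}
$$

Taking $G=\mathcal C(R)$ and $r=1/2$ gives the lower bound in (2). Conditioning on $G$ also protects groups that are rarely sampled, which are the ones at risk of omission.

**Corollary 2 (Stable access).** *Let $R,R'$ be as above with $\varepsilon\le1/24$. Let $G$ be separated in $R$, and let $G'$ contain the classes of $R'$ within distance $\varepsilon$ of $G$. Under the placebo rule,*
$$
M^{-C\varepsilon}\le\frac{\omega_{R'}(G')}{\omega_R(G)}\le M^{C\varepsilon}.
$$
*The same bound holds when both candidate sets consist of $q$ independent placebo draws.*

If $\varepsilon_M\log M$ is bounded, the placebo rule thus excludes the index reversal in Theorem 2(ii) at every depth. The condition $\varepsilon_M\log M\to\infty$ is sharp for that reversal.

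A tolerance of order $1/\log M$ is also available under any other distance between columns, using a less explicit rule.

**Proposition 2 (Arbitrary distances).** *Let $\rho$ be any metric on the classes of an $N$-row array, and fix $M\ge2$ and $r>0$. There is a single-draw rule such that any two representations with at most $M$ columns that are $\varepsilon$-close in $\rho$, with $\varepsilon\le r/4$, admit a coupling satisfying*
$$
\mathbb P\{\rho(J_R,J_{R'})>r\}\le\sqrt{1-M^{-16\varepsilon/r}}+\frac2M.
$$

## 5 Conclusion

The invariance of class-sampled candidates extends to rank perturbations of size $o(1/\log M)$. On arrays with enough rows, no outcome-blind rule extends it further. Placebo sampling attains this tolerance. Beyond it, rules satisfying Assumption 1 can reverse treatment decisions in response to a vanishing recoding.

These are worst-case results for designs with many covariates, and the constants are not optimized. Theorem 2 does not cover rules that use outcomes, vary across nodes, or are tuned to tree depth. Whether such rules can stabilize fitted predictions remains open.

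## A Proofs

### Proof of Theorem 1

The lower bound follows from Proposition 1. The upper bound uses random arrays.

*Rank distances.* Take $N$ i.i.d. copies of a pair $(Z,Z')$ with standard normal marginals, and let $z,z'$ be their standardized rank vectors. With $\delta_0=\sqrt{12}\,\|\Phi(Z)-\Phi(Z')\|_{L^2}$,
$$
\mathbb P\bigl\{\bigl|\|z-z'\|-\delta_0\bigr|>\delta\bigr\}\le Ce^{-cN\delta^2}. \tag{5}
$$
To see this, note that $\|z-z'\|$ is $\sqrt{12/(1-N^{-2})}$ times the root mean square difference between the empirical distribution transforms of $Z$ and $Z'$. By the Dvoretzky–Kiefer–Wolfowitz inequality, each empirical distribution function is uniformly within $\delta$ of $\Phi$, except with probability $2e^{-2N\delta^2}$. The variable $V=\{\Phi(Z)-\Phi(Z')\}^2$ lies in $[0,1]$ and has variance at most $\mathbb EV$. Bernstein's inequality therefore gives $\mathbb P\{|\overline V^{1/2}-(\mathbb EV)^{1/2}|>\delta\}\le2e^{-cN\delta^2}$. These bounds prove (5) for $\delta\ge CN^{-1/2}$, and it is trivial otherwise.

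For one Gaussian column in (1) at two angles, the Lipschitz bound on $\Phi$ gives
$$
\delta_0\le\sqrt{6/\pi}\,|\theta-\theta'|\le1.4\,|\theta-\theta'|. \tag{6}
$$
For independent columns, $\delta_0=\sqrt2$, also after reversing either sign.

*Construction.* Choose an even $K\ge2$ and an integer $\lambda\ge2$ with $\lambda^{2K}\le M$. Put $\theta_t=\pi t/(2K)$. For $t=1,\ldots,K$, let group $t$ contain $\lambda^{K-t}$ standard Gaussian blocks of $b=\lambda^K$ columns each. There are at most $M$ columns. Draw $N$ independent rows of the underlying variables.

In $R^0$, give group $t$ whichever of $\theta_{t-1},\theta_t$ has an even index. In $R^L$, give it the one with an odd index. Here $L=\lceil\pi/(K\varepsilon)\rceil$, and $R^0,R^1,\ldots,R^L$ interpolate the angles in equal steps of at most $\varepsilon/2$.

Call the array good if, in each consecutive pair of representations, corresponding columns are within distance $\varepsilon$ and columns from different groups have $\varrho\le1/2$ across the pair. Apply (5) with $\delta=0.3\varepsilon$, together with (6), to the $O(LM^2)$ comparisons. The condition on $N$ makes the array good with probability at least $1-1/M$.

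*Forced weights.* Fix any single-draw rule. In $R^0$, retain one column from each block of group 1, which leaves the classes unchanged. In every representation, divide each class probability equally among its columns. Let $w_\ell$ be the total weight of odd groups in $R^\ell$. The rule ignores column labels, so exchangeable blocks or columns have equal expected weights.

In $R^L$, groups $2i-1$ and $2i$ share an angle, and the odd group has $\lambda$ times as many blocks. Hence $\mathbb Ew_L=\lambda/(\lambda+1)$.

In $R^0$, groups $2i$ and $2i+1$ share an angle for $1\le i<K/2$, and the even group has $\lambda$ times as many blocks. Groups 1 and $K$ remain. Group 1 has angle zero and consists of $\lambda^{K-1}$ independent standard normal columns. Group $K$ has angle $\pi/2$ and consists of $\lambda^K$ such columns. The even group again receives $\lambda$ times the expected weight. Hence $\mathbb Ew_0=1/(\lambda+1)$.

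Since $w_L-w_0\le1$, some good array has $w_L-w_0\ge(\lambda-1)/(\lambda+1)-1/M$. Under any coupling, the draw is in an even group at step $\ell$ and an odd group at step $\ell+1$ with probability at least $w_{\ell+1}-w_\ell$. These draws do not agree. Choosing the largest increment gives
$$
1-\operatorname{Agr}_N(M,\varepsilon)\ge\frac1L\left(\frac{\lambda-1}{\lambda+1}-\frac1M\right). \tag{7}
$$

*Choice of parameters.* First let $K$ be the smallest even integer at least $\pi/\varepsilon$, and let $\lambda=\lfloor M^{1/(2K)}\rfloor$. Then $L=1$ and $K\le4/\varepsilon$, so
$$
\operatorname{Agr}_N(M,\varepsilon)\le\frac2{\lambda+1}+\frac1M\le3M^{-\varepsilon/8}.
$$
This also holds trivially if $\lambda=1$. It proves (2) when $\varepsilon\log M\ge16\log3$.

Otherwise take $\lambda=4$ and the largest even $K$ with $16^K\le M$. Then $K\asymp\log M$, and (7) gives $1-\operatorname{Agr}_N(M,\varepsilon)\ge1/(2L)\ge c\varepsilon\log M$. The inequality $1-x\le e^{-x}$ completes the proof. ∎

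### Proof of Theorem 2

Write $\varepsilon=\varepsilon_M$, and set
$$
K=\lceil\pi/\varepsilon\rceil,\quad
\theta_t=\frac{\pi t}{2K},\quad
b=\left\lfloor\frac M{K+1}\right\rfloor,\quad
\lambda=\left(\frac b{4M^\gamma}\right)^{1/K},\quad
\eta=\lambda^{-1/20}.
$$
Then $K\to\infty$ and $K=o(\log M)$. For large $M$, $\lambda\ge M^{(1-\gamma)\varepsilon/8}\to\infty$. Let $t^*$ be the largest $t\le K$ with $\cos\theta_t\ge\eta$, so that $1\le t^*<K$.

*Population.* Let $R_1$ have one block of $b$ columns at each angle $\theta_0,\ldots,\theta_K$. Write $F_t,\xi_{t,1},\ldots,\xi_{t,b}$ for the variables of block $t$. The rows are all combinations of their values in the grid
$$
\{\Phi^{-1}((i-\tfrac12)/m):1\le i\le m\},
$$
where $m$ is even. Under $P_X$ these variables are independent, symmetric, and nonzero. Every atom of every column has mass at most $1/m$.

For fixed $M$, Spearman correlations converge to their Gaussian values as $m\to\infty$. Choose $m\ge e^{M^4}$ so large that within-block correlations are within $1/M$ of those values and
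$$
P_X(|F_t|<\eta)\le\eta,\qquad P_X(|\xi_{t,j}|<\eta^2)\ge\eta^2/2. \tag{8}
$$
By (6), we may also require that moving any column to an adjacent angle moves it by at most $\varepsilon$.

*A jump in access.* Let $\alpha_t$ be the access of block $t$ in $R_1$. For $t\ge1$, its columns are distinct classes, because $\xi_{t,j}$ affects only column $j$. Permuting the underlying variables permutes the rows. Anonymity therefore gives these columns a common access $p_t$. Exchanging $F_0$ with $\xi_{K,1}$ also preserves $\mathcal C(R_1)$, so
$$
\alpha_0=p_K. \tag{9}
$$
Since $bp_t$ is the expected number of candidates from block $t\ge1$, Assumption 1(ii) gives $\alpha_t\le bp_t\le M^\gamma\alpha_t+M^{-2}$. Put $\tilde\alpha_t=\max\{\alpha_t,M^{-2}\}$ and $\tilde p_t=\max\{p_t,M^{-3}\}$. Then $b\tilde p_t\le2M^\gamma\tilde\alpha_t$.

At least one of two cases occurs:

- **Case I:** $\tilde\alpha_t>\lambda\tilde\alpha_{t-1}$ for some $1\le t\le t^*$.
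- **Case II:** $\tilde p_t>\lambda\tilde p_{t-1}$ for some $t^*<t\le K$.

Suppose neither occurs. For every $t\ge t^*$,
$$
\tilde p_t\le\lambda^K\frac{2M^\gamma}{b}\,\tilde\alpha_0=\frac{\tilde\alpha_0}{2}.
$$
At $t=K$, equation (9) then forces $\tilde\alpha_0=M^{-2}$. Thus $\alpha_t\le\lambda^KM^{-2}\le1/M$ for $t\le t^*$, and $\alpha_t\le bp_t\le1/M$ for $t>t^*$. This gives $\sum_t\alpha_t<1$, although the candidate set is never empty.

Fix a case that occurs and a corresponding $t$. In Case I, let $G_1,G_2$ be blocks $t,t-1$, and let $\psi_1,\psi_2$ be the signs of $F_t,F_{t-1}$. In Case II, let $G_1,G_2$ be the first columns of these blocks, and use the signs of $\xi_{t,1},\xi_{t-1,1}$. With $\omega=\omega_{R_1}(G_1)$, both cases give
$$
\lambda M^{-3}<\omega\le1,\qquad\omega_{R_1}(G_2)<\omega/\lambda.
$$
Set $H_M^*=\sqrt\lambda/\omega$, which lies in the stated range.

Form $R_2$ by exchanging the angles of blocks $t-1$ and $t$. This proves (i). Up to column order, $R_2$ is a row permutation of $R_1$, so anonymity exchanges the roles of the two blocks in the candidate law. The groups are separated in Case I because different blocks are independent. They are separated in Case II because $\cos\theta_{t-1}\le\eta+\pi/(2K)\to0$. This proves (ii).

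For (iii), it suffices to bound the expected error of one tree. Take $h=1$, since the argument for $h=2$ is identical. Fix either value of $l$, and let $\theta\in\{\theta_{t-1},\theta_t\}$ be the angle of block $t$ in $R_l$. Implicit constants may now depend on the fixed model and tuning constants.

*Concentration.* Balance limits each path to $D=O(H)$ candidate draws. Let $\mathcal R$ contain all intersections of at most $D$ threshold sets. It includes the children of every split evaluated by the tree. On $2s$ points, the sets $A\times\{\Gamma>u\}$, with $A\in\mathcal R$ and $u\in\mathbb R$, have log shatter coefficient $O(H\log(Ms))=O(k/H)$.

I use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For $n'$ i.i.d. points and a class with shatter coefficient $\mathbb S$, it implies that with probability at least $1-\delta$, every set $E$ in the class satisfies
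$$
|\widehat P(E)-P(E)|\le C\{\sqrt{P(E)v/n'}+v/n'\},\qquad v=\log\{8\mathbb S(2n')/\delta\}.
$$
Take $\delta=1/s$ and integrate over $u$ in the bounded range of $\Gamma$. With probability tending to one, both sample parts satisfy
$$
|\widehat P(A)-P_X(A)|+\left|\widehat P(\Gamma\mathbf 1_A)-\int_A\tau\,dP_X\right|
\le O(H^{-1/2})\{P_X(A)+k/s\} \tag{10}
$$
for all $A\in\mathcal R$. Predictions are bounded, so we may condition on sample parts satisfying (10).

A cell with at least $k$ splitting observations then has mass at least $k/(2s)$. Hence every leaf $A$ reports $\mathbb E(\tau\mid A)+O(H^{-1/2})$. The empirical and population gains of every admissible split also differ by $O(H^{-1/2})$.

Put $L=\lfloor H/\{2\log(1/\beta)\}\rfloor$. A node at depth at most $L$ has at least a constant times $ke^{H/2}$ splitting observations. Within it, column atoms have conditional mass at most $\zeta=2e^H/m=o(H^{-1/2})$. By (10), splitting any column at its conditional population median is admissible. The empirical gain of this split is almost surely positive because the scores have a density. Every path therefore reaches depth $L$.

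*Gain from an offered column.* Consider a node $A$ at depth below $L$. In Case I, call a column of $G_1$ usable if no ancestor has split on it. In Case II, the single column is always usable. Define
$$
\mathcal B=\begin{cases}
\{|F_t|<\eta\}&\text{in Case I},\\
\{|\xi_{t,1}|\sin\theta\le|F_t|\cos\theta\}&\text{in Case II}.
\end{cases}
$$
In both cases $P_X(\mathcal B)\to0$. Put
$$
e(A)=\min_{v=\pm1}P_X(\psi_1=v\mid A),\qquad
V(A)=\{e(A)-2P_X(\mathcal B\mid A)\}_+.
$$

For a usable column $Z$, let $\sigma$ equal $1$ above its conditional median and $-1$ otherwise. Define $\sigma_0$ in the same way with threshold zero. Set $v=1$ if the median is nonpositive and $v=-1$ otherwise. Then $v\sigma\ge v\sigma_0$ and $|\mathbb E(\sigma\mid A)|\le2\zeta$, so
$$
\operatorname{Cov}(\psi_1,\sigma\mid A)
\ge2\mathbb E(v\sigma\mathbf 1\{\psi_1=v\}\mid A)-4\zeta
\ge2\mathbb E(\psi_1\sigma_0\mathbf 1\{\psi_1=v\}\mid A)-4\zeta.
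$$
In Case I, the variable $\xi_{t,j}$ in a usable column is independent of $(F_t,\mathbf 1_A)$. Its symmetry, the bound $\cos\theta\ge\eta$, and (8) give
$$
\mathbb E(\psi_1\sigma_0\mid F_t,A)
\ge P_X(|\xi_{t,j}|\sin\theta<|F_t|\cos\theta\mid F_t)
\ge\tfrac12\eta^2\mathbf 1_{\mathcal B^c}.
$$
In Case II, $\psi_1\sigma_0\ge1-2\mathbf 1_{\mathcal B}$. Both cases yield $|\operatorname{Cov}(\psi_1,\sigma\mid A)|\ge\eta^2V(A)-4\zeta$.

Blocks remain independent within a cell, so $\operatorname{Cov}(\psi_2,\sigma\mid A)=0$. The median split has population gain $\operatorname{Cov}(\tau,\sigma\mid A)^2/\operatorname{Var}(\sigma\mid A)$, and the denominator is at most one. Also $H^{-1/2}=O(\lambda^{-1/4})=o(\eta^4)$. Whenever a usable column is offered, the selected split therefore has population gain at least
$$
a_1^2\eta^4\{V(A)^2-o(1)\}, \tag{11}
$$
uniformly over these nodes.

*Recovery of $\psi_1$.* Follow an independent test row. Let $A_\ell$ be its cell at depth $\ell$, let $\Delta_\ell$ be the population gain selected there, and let $u_\ell$ count the earlier splits on $G_1$. Expectations now run over the test row and the candidate draws.

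Given the path so far, a usable column is offered with probability between $\omega(1-u_\ell/b)$ and $\omega$. In Case II the probability is $\omega$. In Case I, given that $G_1$ is offered, anonymity makes a uniformly chosen offered member uniform on the block. Moreover, $\mathbb Eu_\ell\le L\omega=O(\sqrt\lambda)=o(b)$. Since gains are nonnegative and $V\le1$, (11) gives
$$
\mathbb E\Delta_\ell\ge a_1^2\omega\eta^4\{\mathbb EV(A_\ell)^2-o(1)\}.
$$

For a fixed tree, $\mathbb E(\tau\mid A_\ell)$ is a martingale whose increments have conditional variances $\Delta_\ell$. Thus $\sum_{\ell<L}\mathbb E\Delta_\ell\le a_1^2+a_2^2$. Refinement cannot increase $\mathbb Ee(A_\ell)$, and $\mathbb EP_X(\mathcal B\mid A_\ell)=P_X(\mathcal B)$. Jensen's inequality now gives
$$
a_1^2+a_2^2\ge a_1^2L\omega\eta^4
\left[\{\mathbb Ee(A_L)-2P_X(\mathcal B)\}_+^2-o(1)\right].
$$
Because $L\omega\eta^4\asymp\lambda^{3/10}\to\infty$, we have $\mathbb Ee(A_L)\to0$. The leaf $A_\ast$ containing the test row therefore satisfies
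$$
\mathbb E\bigl|\mathbb E(\psi_1\mid A_\ast)-\psi_1\bigr|\le4\,\mathbb Ee(A_\ast)\le4\,\mathbb Ee(A_L)\to0.
$$

*Omission of $\psi_2$.* The group $G_2$ is offered somewhere on the path with probability at most $D\omega/\lambda=O(\lambda^{-1/2})$. The sign $\psi_2$ is independent of all columns outside $G_2$ taken together. If $G_2$ is never offered, then $\mathbb E(\psi_2\mid A_\ast)=0$. Combining the two components with the leaf approximation proves (3). ∎

### Proof of Corollary 1

By (3) and Markov's inequality, $\widehat\pi_h$ equals $\mathbf 1\{\psi_h=1\}$ outside a set of mass $o_p(1)$. Since $a_2>a_1$, it is optimal to treat exactly when $\psi_2=1$. The two signs differ on half the population, where $|\tau|=a_2-a_1$. The three limits follow. ∎

### Proof of Proposition 1

Let $\mathcal Z,\mathcal Z'$ contain both signed unit vectors of each class in $R,R'$. Assign to each vector in either set a partner in the other within distance $\varepsilon$. Let $D(g)$ be the maximum of $|\langle g,z-z'\rangle|$ over these at most $4M$ pairs. The function $D$ is $\varepsilon$-Lipschitz.

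I use the description of a Gaussian maximum as a truncated normal variable, as in Taylor et al. (2016). Fix $u\in\mathcal Z$ and write $g=g_\perp+yu$ with $g_\perp\perp u$. The vector $u$ maximizes $\langle g,\cdot\rangle$ on $\mathcal Z$ exactly when
$$
y\ge y_0=\max_{z\in\mathcal Z\setminus\{u\}}\frac{\langle g_\perp,z\rangle}{1-\langle u,z\rangle}.
$$
Taking $z=-u$ shows that $y_0\ge0$. The maximizer is almost surely unique. Given the maximizer $u$ and $g_\perp$, the variable $y$ is standard normal conditioned to exceed $y_0$. The vector $u$ is still a maximizer at $g_0=g_\perp+y_0u$, so
$$
\langle g,u-z\rangle\ge(y-y_0)(1-\langle u,z\rangle),\qquad z\in\mathcal Z.
$$

Let $u'$ be the maximizer on $\mathcal Z'$, and let $z$ be its partner. Comparing $u'$ with the partner of $u$ gives
$$
\langle g,u-z\rangle\le2D(g)\le2D(g_0)+2\varepsilon(y-y_0).
$$
If $\langle u,u'\rangle\le1-r$, then $1-\langle u,z\rangle\ge r-\varepsilon$, and hence $(r-3\varepsilon)(y-y_0)\le2D(g_0)$. It follows that $\varrho(J_R,J_{R'})>1-r$ whenever $y-y_0>x$, where $x=4D(g_0)/r$.

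The margin $x$ is a function of $(u,g_\perp)$. The normal hazard rate at $t\ge0$ is at most $t+1$, so
$$
\mathbb P(y-y_0>x\mid u,g_\perp)\ge\exp\{-x(y_0+1)-x^2/2\}. \tag{12}
$$

Let $T=\max\{y,D(g)/\varepsilon\}$. Then $y_0\le T$ and $D(g_0)\le D(g)+\varepsilon y$, which gives $x\le8\varepsilon T/r$. The variable $T$ is the largest absolute value among at most $5M$ centered normal variables of variance at most one. Thus $\mathbb Ee^{T^2/4}\le5\sqrt2M$, and Jensen's inequality yields
$$
\mathbb E(T^2\mid J_R\in G)\le4\log\{5\sqrt2M/\omega_R(G)\}.
$$
Given $J_R\in G$, the mean of $x(y_0+1)+x^2/2$ is therefore at most $C(\varepsilon/r)\log\{M/\omega_R(G)\}$. Applying Jensen's inequality to (12) proves (4). ∎

### Proof of Corollary 2

Fix a signed vector $u$ from $G$. It beats every signed vector $z$ outside $G$ if $\langle g,u\rangle>2\max_z|\langle g_\perp,z\rangle|$. This maximum is independent of $\langle g,u\rangle$ and is at most $\sqrt{2\log(4M)}$ with probability at least one half. Hence $\omega_R(G)\ge M^{-C}$.

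Moving one argument of $\varrho$ by distance $\varepsilon$ changes its value by at most $\varepsilon$. If exactly one of $J_R\in G$ and $J_{R'}\in G'$ holds, separation therefore gives $\varrho(J_R,J_{R'})\le1/2+\varepsilon<3/4$. Proposition 1 with $r=1/4$ yields $\omega_{R'}(G')\ge M^{-C\varepsilon}\omega_R(G)$. In particular $\omega_{R'}(G')\ge M^{-C}$, and applying the proposition from $R'$ to $R$ gives the reverse bound.

With $q$ draws, access $\omega$ becomes $1-(1-\omega)^q$. This function is increasing, concave, and zero at zero, so it preserves the ratio bound. ∎

### Proof of Proposition 2

The argument uses the rate-distortion update of Blahut (1972). Put $\kappa=8\log M/r$. For a law $\nu$ on the finite set of all classes, define
$$
f_\nu(z)=-\log\sum_y\nu(y)e^{-\kappa\rho(z,y)}.
$$
This function is convex in $\nu$ and $\kappa$-Lipschitz in $z$. By the minimax theorem,
$$
v_R=\min_\nu\max_{z\in\mathcal C(R)}f_\nu(z)=\max_\mu\min_\nu\sum_z\mu(z)f_\nu(z),
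$$
where $\mu$ ranges over laws on $\mathcal C(R)$. Let the rule draw from a maximizer $\mu_R$, chosen once for each set of classes. Taking $\nu$ uniform on $\mathcal C(R)$ shows that $v_R\le\log M$. Closeness gives $|v_R-v_{R'}|\le\kappa\varepsilon$.

Fix a minimizer $\nu$ for $R$, and define the kernel $P(y\mid z)=\nu(y)e^{f_\nu(z)-\kappa\rho(z,y)}$. Let $\nu'$ be its output law when $z\sim\mu_{R'}$. Since
$$
f_\nu(z)-f_{\nu'}(z)=\log\sum_yP(y\mid z)\frac{\nu'(y)}{\nu(y)},
$$
Jensen's inequality gives
$$
\operatorname{KL}(\nu'\|\nu)\le\sum_z\mu_{R'}(z)\{f_\nu(z)-f_{\nu'}(z)\}
\le v_R+\kappa\varepsilon-v_{R'}\le2\kappa\varepsilon.
$$
The same calculation with $R'=R$ and $\varepsilon=0$ shows that input $\mu_R$ has output law $\nu$. By the Bretagnolle–Huber inequality $\operatorname{TV}\le(1-e^{-\operatorname{KL}})^{1/2}$, the two outputs can be coupled to differ with probability at most $(1-M^{-16\varepsilon/r})^{1/2}$. Draw each input from its conditional law given its output.

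For $z$ in either representation, $f_\nu(z)\le\log M+\kappa\varepsilon$. Each output is therefore farther than $r/2$ from its input with probability at most $Me^{\kappa\varepsilon-\kappa r/2}\le1/M$. The triangle inequality completes the proof. ∎
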